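# Robust Projective Composition of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Bucarelli and Natale showed that adding the logits of autoregressive experts and subtracting those of a background model yields a projective composition when the models satisfy factorized conditionals exactly. We remove the requirement of exactness. We assume only that the sequence laws of the models lie within total squared Hellinger distance $\varepsilon$ of a factorized family with unknown masks. Under this assumption, every rule that runs all models on the generated prefix can fail for arbitrarily small $\varepsilon$. We give a decoder that makes the same number of model calls as logit composition and has squared Hellinger error $\tilde O(\varepsilon\sqrt\ell)$ at length $\ell$, for any vocabulary and any number of experts. This rate is optimal up to a logarithmic factor among all decoders with a bounded number of calls per model and position. With unlimited calls, the optimal error is $\Theta(\varepsilon)$. As a consequence, models with excess log-loss $\gamma$ per token can be composed in a bounded number of passes up to length $\tilde\Theta(\gamma^{-2/3})$, and in the worst case no further.

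## 1 Introduction

Inference-time composition aims to combine skills that were learned by separate models. The result should be able to generate sequences that none of the components would produce alone. This creates a difficulty: those sequences are the ones on which the components have not been trained.

For diffusion models, Bradley et al. [1] called a composition *projective* if it reproduces each expert on that expert's own part of the output. They identified *factorized conditionals* as a sufficient condition. Kumar, Bucarelli and Natale [2] carried this theory over to autoregressive models. Given a background $p_0$ and experts $p_1,\dots,p_k$, they decode with

$$
p_{\rm logit}(y_t\mid y_{<t})\;\propto\;p_0(y_t\mid y_{<t})\prod_{i=1}^k\frac{p_i(y_t\mid y_{<t})}{p_0(y_t\mid y_{<t})}.\tag{1}
$$

Their main result, Theorem 1 of [2], states that (1) is projective if the models have common support and satisfy factorized conditionals exactly. They list the reliance on factorization as a limitation.

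Even when the data distributions $q_0,\dots,q_k$ are exactly factorized, training controls only the excess log-losses $\mathrm{KL}(q_i\|p_i)$. We determine how well one can compose under this guarantee alone. A two-token example shows that the decoding rule has to change.

### Example: an expert on an unfamiliar prefix

Let the tokens be $+$ and $-$, let $\rho>0$ be small, and let $s$ be an unknown sign. In each of the following laws the two tokens are independent.

- Under $q_0$, the first token is $+$ with probability $\rho$ and the second is uniform.
- Expert $q_1$ changes only the first token, which becomes $+$ with probability $1-\rho$.
- Expert $q_2$ changes only the second token, which becomes $s$ with probability $1-\rho$.

The desired composition gives $(+,s)$ probability $(1-\rho)^2$. Suppose the trained models are exact, except that $p_2(\cdot\mid+)$ is uniform. The total excess log-loss is then at most $\rho\log2$.

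Consider any rule that evaluates the models only on prefixes of its own output. Its probabilities for $(+,+)$ and $(+,-)$ do not depend on $s$. For one value of $s$, its total variation error is therefore at least $1/2-2\rho$. This applies to (1), with any reweighting or clipping of the logits.

The value of $s$ is nevertheless available from $p_2$ on a prefix that it knows. Our decoder accordingly gives every model a context of its own.

**Our Contributions**

- We extend the projective guarantee of [2] to approximately factorized models, using a one-pass decoder that needs neither the masks nor common support (Theorem 1).
- We prove that its error is optimal up to a logarithmic factor among decoders with boundedly many passes (Theorem 2).
- We show that the dependence on length disappears when model calls are unlimited (Theorem 3).
- We give an approximate version of the prefix-dependent composition theorem of [2] (Theorem 4).

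**Paper organization:** Section 2 discusses earlier work. Section 3 states the results, sketches the proofs and derives the consequence for length generalization. Section 4 concludes. Appendix A lists the notation and Appendix B contains the complete proofs.

## 2 Related Work

**Projective Composition.** The closest robustness result we know is the Relaxed Correctness lemma of [1], a length-free KL bound for the sequence-level product. It assumes that each expert agrees exactly with the background off its mask, and that the expert masks are exactly independent under the background. It also requires the remaining dependence to be small for *every* value of the conditioning variables. Our Definition 2 requires none of these three conditions, and our guarantee concerns the output of a sampler. Bradley [3] gives an approximate correspondence between projective structure and locality of diffusion scores.

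**Logit Arithmetic.** Rules similar to (1) appear in DExperts [4], contrastive decoding [5] and PoEM [6]. These rules evaluate all models on the generated prefix, so the example above applies to them. Rohatgi et al. [7] study amplification of Hellinger error with length when *learning* one misspecified autoregressive model. In our setting the models are given, and the amplification comes from combining them.

**Couplings and Likelihood Ratios.** Several of our tools are borrowed. Maximal coupling of token distributions underlies speculative decoding [8], and coupled generation by several models on separate prefixes is used for evaluation in [9]. Forcing a distribution into a multiplicative band around a reference is the mollifier idea from private sampling [10]. The control of the accumulated likelihood ratio follows the advanced composition argument of differential privacy [11]. The upper bound in our Lemma 1 is a known chain rule for Hellinger distance [12, 13], and the lower bound is a standard Hellinger-process estimate (see [14]).

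## 3 Theory: Composing Imperfect Models

We fix a prompt and omit it from the notation. A model assigns a distribution on a finite vocabulary $\mathcal X$ to every prefix, and hence defines a law on $\mathcal X^\ell$. We write $p|_M$ for the marginal on the positions $M$, and

$$H^2(p,q)=1-\sum\sqrt{pq}=\tfrac12\sum(\sqrt p-\sqrt q)^2.$$

Recall that $H$ is a metric that cannot increase under marginalization, and that $H^2$ is subadditive over products. Moreover, $H^2\le \mathrm{TV}\le\sqrt2H$ and $2H^2\le\mathrm{KL}$. The letters $c,C$ denote positive absolute constants.

### 3.1 Composing under approximately factorized conditionals

We first recall the exact condition, in its product form.

**Definition 1 (Factorized conditionals [1, 2]).** Laws $q_0,\dots,q_k$ on $\mathcal X^\ell$ are *factorized* if there are a partition $[\ell]=M_0\uplus\dots\uplus M_k$ and laws $\alpha_j,\beta_j$ on $\mathcal X^{M_j}$, with $\alpha_0=\beta_0$, such that

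$$q_i=\alpha_i\otimes\bigotimes_{j\ne i}\beta_j\qquad(0\le i\le k).$$

Masks may be empty. The *target* of the family is $q^\star=\bigotimes_{j=0}^k\alpha_j$.

**Definition 2 (Approximate factorization).** Models $p_0,\dots,p_k$ are *$\varepsilon$-factorized with target $q^\star$* if some factorized family with that target satisfies

$$\sum_{i=0}^kH^2(p_i,q_i)\le\varepsilon .$$

A total excess log-loss of at most $2\varepsilon$ suffices. The definition allows $p_i$ to be arbitrary on prefixes that are rare under $q_i$, even if they are typical under $q^\star$.

The decoder uses the following operation on token distributions $a,a_0$. Clip each coordinate of $a$ to the interval $[(1-\theta)a_0,(1+\theta)a_0]$. If the resulting vector has mass above one, move it along a straight line toward $(1-\theta)a_0$ until its mass is one. If its mass is below one, move it toward $(1+\theta)a_0$ instead. Call the result $\mathrm{band}_\theta(a;a_0)$.

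**Definition 3 (Banded composition).** Let $0<\theta\le1/(2\sqrt\ell)$. Start with an empty output $y$ and empty contexts $y^0,\dots,y^k$. For $t=1,\dots,\ell$:

1. Compute $a_i=p_i(\cdot\mid y^i_{<t})$ for $0\le i\le k$.
2. Let $J\in\{1,\dots,k\}$ be the smallest index maximizing $H(a_J,a_0)$, and put $\nu=\mathrm{band}_\theta(a_J;a_0)$.
3. Draw $y_t\sim a_J$ and $u_t\sim\nu$ from a maximal coupling, so that $\Pr(y_t\ne u_t)=\mathrm{TV}(a_J,\nu)$.
4. Append $y_t$ to the output and to context $J$. Append $u_t$ to all other contexts.

As with (1), each model is called once per token on a context that only grows.

**Theorem 1 (Robust Correctness of Composition).** *Let $p_0,\dots,p_k$ be $\varepsilon$-factorized with target $q^\star$. Let $\hat p$ be the output law of banded composition, and put $\delta=\varepsilon\sqrt\ell$.*

1. *If $\varepsilon=0$, then $\hat p=q^\star$ for every admissible $\theta$.*
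2. *If $0<\delta\le1$ and $\theta=1/\big(2\sqrt{\ell\log(e/\delta)}\big)$, then*
$$H^2(\hat p,q^\star)\le C\delta\sqrt{\log(e/\delta)},\qquad \mathrm{TV}(\hat p,q^\star)\le C\Big(\sqrt\varepsilon+\delta\sqrt{\log(e/\delta)}\Big).$$
3. *If $0<\delta\le1$ and $\theta=1/(2\sqrt\ell)$, which requires no knowledge of $\varepsilon$, then*
$$H^2(\hat p,q^\star)\le C\delta\, e^{\sqrt{8\log(1/\delta)}}.$$

*The same bounds hold between $\hat p|_{M_i}$ and $p_i|_{M_i}$ for every $i$. Thus $\hat p$ is approximately projective.*

*Proof sketch.* Call a step a *leak* if $J$ does not own the current position and $y_t\neq u_t$. Until the first leak, each context agrees with the output on its own mask and with the background context elsewhere. The ideal owner's prediction is then the target conditional.

A non-owner differs from the background only through model error. The band makes the leak probability quadratic in that error, for a total of $O(\varepsilon/\theta)$. The band also pulls the contexts away from their training distributions, but only by log-likelihood ratios of order $\theta\sqrt\ell$. Taking $\theta$ near $\ell^{-1/2}$ keeps the training guarantees applicable. Appendix B.2 gives the details. ∎

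Under the hypotheses of [2, Theorem 1], part 1 produces exactly the law of logit composition. Parts 2 and 3 continue to apply in cases where, by the introductory example, logit composition has constant error.

### 3.2 Composing with a bounded number of passes

We next ask whether another decoder of similar cost could avoid the factor $\sqrt\ell$.

**Definition 4 ($R$-pass decoder).** A decoder is a randomized algorithm that knows $k,\ell,\varepsilon$ and accesses the models by requesting vectors $p_i(\cdot\mid z)$. It is *$R$-pass* if it always queries each model on at most $R$ prefixes of each length.

The queries may be adaptive and in any order, and computation is unrestricted. Both (1) and banded composition are one-pass.

**Theorem 2 (Optimality).** *Let $k\ge2$, $\ell,R\geq1$ and $0<\varepsilon\le1/2$, and put*

$$\Delta=\min\Big\{1,\ \frac\varepsilon R\sqrt{\frac{\ell}{\log(2/\varepsilon)}}\Big\}.$$

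*The output law $\hat p$ of every $R$-pass decoder satisfies*

$$\sup H^2(\hat p,q^\star)\ge c(\varepsilon+\Delta),\qquad\sup\mathrm{TV}(\hat p,q^\star)\ge c(\sqrt\varepsilon+\Delta).$$

*The suprema range over factorized families and models on a binary vocabulary with $p_0=q_0$ and $\sum_i\mathrm{KL}(q_i\|p_i)\le\varepsilon$.*

*Proof sketch.* Expert 1 applies a small bias to many positions. By mistake, it also biases a hidden sparse set $F$ that belongs to expert 2. Expert 2 computes the last token from the tokens in $F$, but does so only on prefixes that look unbiased. Every useful query therefore differs from a typical output in at least about $\sqrt\ell$ positions. With few queries, the decoder cannot place all these differences outside $F$. See Appendix B.3. ∎

For fixed $R$, Theorems 1 and 2 determine the minimax error in both distances within a factor $O(\log(2/\varepsilon))$. This holds whether model accuracy is measured by Hellinger distance or by log-loss.

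### 3.3 Composing with unlimited queries

The same models may be close to several factorized families with different masks. The next result shows that all their targets are close. The factor $\sqrt\ell$ is therefore caused entirely by limited access to the models.

**Theorem 3 (Stability of the Target).** *Any two factorized families $(q_i)$ and $(q_i')$, with possibly different masks, satisfy*

$$H(q^\star,q'^\star)\le11\Big(\sum_{i=0}^kH^2(q_i,q_i')\Big)^{1/2}.$$

*Consequently, a decoder with unlimited queries achieves $H^2(\hat p,q^\star)\le484\,\varepsilon$ on all $\varepsilon$-factorized models.*

*Proof sketch.* Shrink the mask of each expert to $M_i\cap M_i'$. This changes either target only slightly, and the two resulting laws are products over the same partition. See Appendix B.4. ∎

The order $\varepsilon$ is optimal, since the term $c\varepsilon$ in Theorem 2 does not depend on $R$.

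### 3.4 Composing with dependence on the past

Theorem 2 of [2] lets the active expert depend on the prefix. Its joint factorizability assumption ensures that at most one expert differs from the background at a time. We replace this with a measure of interference.

**Definition 5 (Interference).** Let $m$ be any map from prefixes to $\{0,\dots,k\}$, and define the routed model by $p^m(\cdot\mid z)=p_{m(z)}(\cdot\mid z)$. Its *interference* is

$$\eta(m)=\mathbb E_{y\sim p^m}\sum_{t=1}^\ell\ \max_{i\ne m(y_{<t})}H^2\big(p_i(\cdot\mid y_{<t}),\,p_0(\cdot\mid y_{<t})\big).$$

**Theorem 4 (Composition under Small Interference).** *Run all models on the output prefix, and draw each token from an expert farthest from the background in Hellinger distance. The output law satisfies $H^2(\hat p,p^m)\le40\,\eta(m)$ for every $m$.*

*Proof sketch.* If an inactive expert is the farthest, then both it and the active model are close to the background. They are therefore close to each other. See Appendix B.5. ∎

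Joint factorizability gives $\eta(m)=0$ for the intended routing. Interference is measured on the composed distribution, and in this setting accuracy on the training distributions cannot replace it. To see this, modify the introductory example by making $q_2(\cdot\mid-)$ and $p_2(\cdot\mid-)$ uniform. The ideal family is jointly factorizable and its target depends on $s$, while the trained models carry no information about $s$.

### 3.5 Length Generalization

Kumar et al. observe that exact composition inherits the length generalization of its components. Our results quantify how much of this survives training error.

Suppose that the data are factorized at length $\ell$ and that $\sum_i\mathrm{KL}(q_i\|p_i)\le\gamma\ell$, where $\gamma\to0$ is the average excess loss per token. Each component is then accurate whenever $\ell=o(\gamma^{-1})$. Theorem 1 applies with $\delta=\gamma\ell^{3/2}/2$, so banded composition has vanishing error whenever

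$$\ell=o(\gamma^{-2/3}).$$

Conversely, take $\ell=\lceil\gamma^{-2/3}\log^{1/3}(2/\gamma)\rceil$ and $\varepsilon=\gamma\ell$ in Theorem 2. Every $R$-pass decoder then has worst-case error at least $c/R$, although the errors of all components tend to zero. The exponent $2/3$ is therefore sharp.

## 4 Conclusion

Projective composition of autoregressive models remains possible when the models are accurate only on their own data. Separate contexts and a banded coupling achieve it with the same number of model calls as logit composition. The resulting error is nearly the best possible at that cost.

**Limitations.** A logarithmic gap remains between Theorems 1 and 2. The decoder of Theorem 3 uses exponentially many queries, and we do not know whether polynomially many suffice for error $O(\varepsilon)$. We do not treat factorization in feature space, and we report no experiments.

## References

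[1] A. Bradley, P. Nakkiran, D. Berthelot, J. Thornton, J. M. Susskind. Mechanisms of projective composition of diffusion models. ICML, 2025. arXiv:2502.04549.

[2] A. Kumar, M. S. Bucarelli, E. Natale. Compositional generalization in autoregressive models via logit composition. arXiv:2605.28304, 2026.

[3] A. Bradley. Local mechanisms of compositional generalization in conditional diffusion. arXiv:2509.16447, 2025.

[4] A. Liu et al. DExperts: Decoding-time controlled text generation with experts and anti-experts. ACL, 2021.

[5] X. L. Li et al. Contrastive decoding: Open-ended text generation as optimization. ACL, 2023.

[6] K. Hamidieh, G. Daras, A. Torralba. PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226, 2026.

[7] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

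[8] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[9] N. Corvelo Benz et al. Evaluation of large language models via coupled token generation. arXiv:2502.01754, 2025.

[10] H. Husain, B. Balle, Z. Cranko, R. Nock. Local differential privacy for sampling. AISTATS, 2020.

[11] C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX–RANDOM, 2009.

[13] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

[14] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.

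[16] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[17] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability* 22, 1985.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $p_0$; $p_1,\dots,p_k$ | Given background model and experts |
| $q_i$, $M_i$, $q^\star$ | Factorized laws, their masks and their target |
| $\alpha_j$, $\beta_j$ | Expert and background laws on $M_j$ |
| $\varepsilon$, $\delta$ | Total model error, and $\varepsilon\sqrt\ell$ |
| $y$, $\hat p$ | Output of the decoder and its law |
| $y^i$, $u=y^0$ | Context of model $i$, and the background context |
| $\theta$ | Width of the band |
| $J_t$, $m_t$ | Selected expert at step $t$, and the index with $t\in M_{m_t}$ |

## Appendix B Main Theory

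Besides the usual Kolmogorov, Hoeffding and Chernoff inequalities, we use the following published results.

- **Pinelis [15, Theorem 3.5].** If $X_t$ is a martingale in a Euclidean space with $X_0=0$ and $\|X_t-X_{t-1}\|_2\le b$, then $\Pr(\max_{t\le\ell}\|X_t\|_2\ge x)\le2e^{-x^2/(2\ell b^2)}$.
- **Harris [16].** Let $F$ be a random subset of a finite set, with elements included independently. If $\mathcal A$ is an increasing family and $\mathcal B$ a decreasing one, then $\Pr(\mathcal A\cap\mathcal B)\le\Pr(\mathcal A)\Pr(\mathcal B)$.
- **Van den Berg–Kesten [17].** For such an $F$ and increasing families $\mathcal A,\mathcal B$, the probability that $F$ contains disjoint sets $F_1\in\mathcal A$ and $F_2\in\mathcal B$ is at most $\Pr(\mathcal A)\Pr(\mathcal B)$.

### B.1 Three lemmas

**Lemma 1.** *For autoregressive models $P,Q$, let $h_t=H^2(P(\cdot\mid y_{<t}),Q(\cdot\mid y_{<t}))$ and $V=\sum_{t\le\ell}h_t$. Then*

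$$\tfrac16\,\mathbb E_P\min(1,V)\le H^2(P,Q)\le10\,\mathbb E_PV.$$

*Proof.* Let $U$ be the model with conditionals $\sqrt{P(\cdot\mid y_{<t})Q(\cdot\mid y_{<t})}/(1-h_t)$, chosen arbitrarily when $h_t=1$. Then $\sqrt{PQ}=U\prod_t(1-h_t)$, so

$$H^2(P,Q)=\mathbb E_U\Big[1-\prod_t(1-h_t)\Big]\ge\mathbb E_U[1-e^{-V}]\ge\tfrac12\mathbb E_U\min(1,V).$$

Pointwise, $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2\le2U+(\sqrt P-\sqrt Q)^2$. Hence $\mathbb E_P\min(1,V)\le4H^2(P,Q)+2H^2(P,Q)$.

For the upper bound, work under $P$ and put $N_t=\sqrt{Q(y_{\le t})/P(y_{\le t})}$. Let $T$ be the first time that $N_t>2$, or $\ell$ if there is none. Since $\mathbb E[N_t\mid y_{<t}]=(1-h_t)N_{t-1}$, we have $1-\mathbb EN_T\le2\mathbb EV$. Since $N_t^2$ is a supermartingale,

$$\mathbb E(N_T-1)^2\le2(1-\mathbb EN_T)\le4\mathbb EV.$$

Finally, $N_\ell\ge N_T-2(N_T-1)^2$, because either $T=\ell$ or the right side is negative. Thus $H^2(P,Q)=1-\mathbb EN_\ell\le10\,\mathbb EV$. ∎

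**Lemma 2.** *For $0<\theta\le1/2$, the distribution $\nu=\mathrm{band}_\theta(a;a_0)$ satisfies $|\nu-a_0|\le\theta a_0$ pointwise, and $\mathrm{TV}(\nu,a)\le10H^2(a,a_0)/\theta$.*

*Proof.* The first claim holds by construction. Let $\bar a$ be the clipped vector. The final adjustment moves all coordinates in the same direction, so

$$\|\nu-\bar a\|_1=\big|\|\bar a\|_1-1\big|\le\|\bar a-a\|_1.$$

Therefore $\mathrm{TV}(\nu,a)\le\|\bar a-a\|_1$. A coordinate is clipped only if $d=|a-a_0|>\theta a_0$, and it then moves by at most $d$. At such a coordinate,

$$(\sqrt a+\sqrt{a_0})^2\le2d+4a_0\le5d/\theta.$$

Multiplying by $(\sqrt a-\sqrt{a_0})^2/d$ gives $d\le(5/\theta)(\sqrt a-\sqrt{a_0})^2$. Summing over these coordinates finishes the proof. ∎

For $v\in\mathbb R^\ell$, define the norm $\|v\|_*=\max_t|\sum_{s\le t}v_s|+(\sum_sv_s^2)^{1/2}$.

**Lemma 3.** *Let $v_s$ be adapted and $\zeta_s\ge0$ predictable for a filtration $(\mathcal F_s)$, with*

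$$\mathbb E[v_s^2\mid\mathcal F_{s-1}]\le\zeta_s,\qquad|\mathbb E[v_s\mid\mathcal F_{s-1}]|\le\zeta_s+\sqrt{\zeta_s/\ell}.$$

*Then $\Pr(\|v\|_*>1/4)\le C\,\mathbb E\sum_s\zeta_s$.*

*Proof.* Put $Z=\sum_s\zeta_s$. By Cauchy–Schwarz, the absolute conditional means sum to at most $Z+\sqrt Z$. This is below $1/12$ unless $Z>10^{-3}$, which has probability at most $10^3\mathbb EZ$. By Kolmogorov's maximal inequality for martingales, some centered partial sum exceeds $1/12$ in absolute value with probability at most $144\,\mathbb EZ$. By Markov's inequality, $(\sum v_s^2)^{1/2}>1/12$ with probability at most $144\,\mathbb EZ$. Outside these three events, $\|v\|_*\le1/4$. ∎

### B.2 Proof of Theorem 1

Fix a factorized family as in Definition 2. Define the conditionals of $\alpha_j,\beta_j$ arbitrarily at null prefixes, making the same choice for $\alpha_0$ and $\beta_0$. These determine conditionals of $q_i$ and $q^\star$ at every prefix.

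Let $\mathbb P$ be the law of $(y_t,u_t)_{t\le\ell}$ and $(\mathcal F_t)$ its filtration. Add the subscript $t$ to the quantities in Definition 3, and set

$$b_{i,t}=q_i(\cdot\mid y^i_{<t}),\qquad g_{i,t}=H^2(a_{i,t},b_{i,t}),\qquad g_t=\sum_{i=0}^kg_{i,t},$$

$$(\nu_{i,t},\tilde a_{i,t})=\begin{cases}(a_{i,t},\,a_{i,t})&i=J_t,\\(\nu_t,\,a_{0,t})&i\ne J_t.\end{cases}$$

All these quantities are $\mathcal F_{t-1}$-measurable. The conditional law of $y^i_t$ is $\nu_{i,t}$, and Lemma 2 gives

$$|\nu_{i,t}-\tilde a_{i,t}|\le\theta\,\tilde a_{i,t}.\tag{2}$$

A *leak* occurs at time $t$ if $J_t\ne m_t$ and $y_t\ne u_t$.

**Step 1: the process before a leak.** Suppose no leak occurs before time $t$. For each $s<t$ we have $y^{m_s}_s=y_s$, and $y^i_s=u_s$ for all $i\neq m_s$. If $J_s=m_s$, this is the update rule. Otherwise $y_s=u_s$, and all contexts receive the same token.

Drop the subscript $t$. Every $b_i$ with $i\ne m$ is the conditional of $\beta_m$ given the earlier tokens of $u$ in $M_m$. The distribution $b_m$ is the conditional of $\alpha_m$ given the earlier tokens of $y$ in $M_m$. When $m=0$ these coincide, because $\alpha_0=\beta_0$ and $y_s=u_s$ at earlier positions of $M_0$. In all cases,

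$$b_i=b_0\quad(i\ne m),\qquad b_m=q^\star(\cdot\mid y_{<t}).\tag{3}$$

We claim that

$$H^2(a_J,b_m)\le25g,\qquad \max_iH^2(\tilde a_i,b_i)\le9g,\qquad\mathbb P(\text{leak at }t\mid\mathcal F_{t-1})\le\frac{40g}\theta.\tag{4}$$

If $J=m$, these follow at once from (3). If $J\ne m$, then $b_J=b_0$, so $H(a_J,a_0)\le2\sqrt g$. The choice of $J$ gives $H(a_m,a_0)\le2\sqrt g$ as well. Hence $H(a_0,b_m)\le3\sqrt g$ and $H(a_J,b_m)\le5\sqrt g$. For $i\neq m$, the quantity $H^2(\tilde a_i,b_i)$ equals $g_J$ or $g_0$. This proves the first two bounds, and Lemma 2 gives the third.

**Step 2: model error along the contexts.** Fix $r\ge0$ and define

$$\Lambda^i_t=\prod_{s\le t}\frac{b_{i,s}(y^i_s)}{\nu_{i,s}(y^i_s)}.$$

Let $G_t$ be the event that the following hold at every time $s\le t$:

- (a) there is no leak at $s$;
- (b) $g_1+\dots+g_s\le1$;
- (c) $\Lambda^i_s\ge e^{-r-2}$ for all $i$.

The event $G_0$ is certain. Put $I_t=\mathbf 1_{G_{t-1}}$ and $S=\mathbb E\sum_tI_tg_t$.

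Conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_0$ shows that, for every $z\in\mathcal X^t$,

$$\mathbb E\big[\Lambda^i_t\,\mathbf 1\{y^i_{\le t}=z\}\big]\le q_i(z).\tag{5}$$

The quantity $\phi_{i,t}=g_{i,t}\mathbf 1\{\sum_{s<t}g_{i,s}\le1\}$ is a function of $y^i_{<t}$ alone. By (b), (c) and (5),

$$\mathbb E[I_tg_{i,t}]\le e^{r+2}\,\mathbb E[\Lambda^i_{t-1}\phi_{i,t}]\le e^{r+2}\,\mathbb E_{q_i}\phi_{i,t}.$$

Since $g_{i,t}\le1$, we have $\sum_t\phi_{i,t}\le2\min(1,\sum_tg_{i,t})$. The lower bound in Lemma 1 now yields

$$S\le12e^{r+2}\sum_iH^2(q_i,p_i)\le12e^{r+2}\varepsilon.\tag{6}$$

**Step 3: the probability of failure.** We show that

$$\mathbb P(G_\ell^c)\le\frac{CS}\theta+2\exp\Big(-\frac{r^2}{32\theta^2\ell}\Big).\tag{7}$$

At the first time $t$ when a condition fails, $I_1=\dots=I_t=1$. By (4), the probability that (a) fails at that time is at most $40S/\theta$. By Markov's inequality, the corresponding probability for (b) is at most $S$.

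For (c), define

$$D^i_t=\prod_{s\le t}\frac{\nu_{i,s}(y_s^i)}{\tilde a_{i,s}(y_s^i)},\qquad w_{i,s}=I_s\Bigg(\sqrt{\frac{b_{i,s}(y^i_s)}{\tilde a_{i,s}(y^i_s)}}-1\Bigg).$$

The denominators are almost surely positive by (2). When $I_t=1$,

$$\Lambda^i_t=\frac{1}{D^i_t}\prod_{s\le t}(1+w_{i,s})^2.\tag{8}$$

We bound the two factors separately, for all $i$ at once.

*The factor $D^i_t$.* Let $\xi_s=\nu_s(u_s)/a_{0,s}(u_s)-1$. Then $|\xi_s|\le\theta$, and

$$\mathbb E[\xi_s\mid\mathcal F_{s-1}]=\sum_{a_{0,s}>0}\frac{(\nu_s-a_{0,s})^2}{a_{0,s}}\in[0,\theta^2].$$

Let $\bar\xi_s=\xi_s-\mathbb E[\xi_s\mid\mathcal F_{s-1}]$, and let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. The process $X_t=\sum_{s\le t}\bar\xi_s(\mathbf e_0+\mathbf e_{J_s})$ is a martingale with increments of norm at most $2\sqrt2\,\theta$.

The sum of $\bar\xi_s$ over $s\le t$ with $J_s\ne i$ equals $X_t(0)$ if $i=0$, and $X_t(0)-X_t(i)$ otherwise. Therefore

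$$\log D^i_t\le\sum_{s\le t,\ J_s\ne i}\xi_s\le\ell\theta^2+\sqrt2\,\|X_t\|_2.$$

By Pinelis's inequality, $\log D^i_t\le r+1$ for all $i$ and $t$, except with probability $2\exp(-r^2/(32\theta^2\ell))$.

*The product in (8).* Suppose $I_s=1$. Let $W=\sqrt{b_{i,s}/\tilde a_{i,s}}-1$ and $h=H^2(\tilde a_{i,s},b_{i,s})\le9g_s$. Under $\tilde a_{i,s}$, the function $W$ has mean $-h$ and second moment at most $2h$. By (2), under $\nu_{i,s}$ its second moment is at most $3h$, and its mean has absolute value at most $h+\theta\sqrt{2h}$. Thus

$$\mathbb E[w_{i,s}^2\mid\mathcal F_{s-1}]\le27I_sg_s,\qquad|\mathbb E[w_{i,s}\mid\mathcal F_{s-1}]|\le9I_sg_s+3\sqrt{I_sg_s/\ell}.$$

Lemma 3 therefore applies to $w_0$ with $\zeta_s=27I_sg_s$.

For $i\ge1$, equation (3) shows that $w_{i,s}=w_{0,s}$ unless $i\in\{J_s,m_s\}$. So Lemma 3 also applies to $w_i-w_0$, with

$$\zeta_s=108\,I_sg_s\mathbf 1\{i\in\{J_s,m_s\}\}.$$

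Each time $s$ contributes to at most two of these indices. A union bound shows that, except with probability $CS$, all of $w_0,w_1-w_0,\dots,w_k-w_0$ have norm at most $1/4$. Then $\|w_i\|_*\le1/2$ for every $i$. Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, it follows that

$$\sum_{s\le t}\log(1+w_{i,s})\ge-\|w_i\|_*\ge-\tfrac12.$$

Outside the two exceptional events, (8) gives $\Lambda^i_t\ge e^{-r-2}$ whenever $I_t=1$. Condition (c) then holds at the first failure time, if there is one. This proves (7).

**Step 4: the output law.** Each decoder step draws $y_t\sim a_{J_t,t}$, and then draws $u_t$ from a kernel depending on $y_t$ and the past. Extend this kernel arbitrarily to null tokens and null histories. Set $I_t=0$ on histories of $\mathbb P$-probability zero.

Define $\mathbb Q$ by drawing $y_t\sim q^\star(\cdot\mid y_{<t})$ at every step and keeping the same kernel for $u_t$. Its $y$-marginal is $q^\star$. Define $\mathbb P'$ to use the transition of $\mathbb P$ when $I_t=1$, and that of $\mathbb Q$ otherwise.

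The laws $\mathbb P$ and $\mathbb P'$ agree up to and including the first failure. Hence $\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(G_\ell^c)$ and $\mathbb E_{\mathbb P'}\sum_tI_tg_t=S$. By (3) and (4), the transitions of $\mathbb P'$ and $\mathbb Q$ are at squared Hellinger distance at most $25I_tg_t$. Lemma 1 gives $H^2(\mathbb P',\mathbb Q)\le250S$.

Combining this with (6), (7) and the triangle inequality, we obtain for every $r\ge0$

$$H^2(\hat p,q^\star)\le CB_r,\qquad\mathrm{TV}(\hat p,q^\star)\le C\big(\sqrt{e^r\varepsilon}+B_r\big),$$

where

$$B_r=\frac{e^r\varepsilon}\theta+\exp\Big(-\frac{r^2}{32\theta^2\ell}\Big).$$

For part 1, let $r\to\infty$. For part 2, take $r=3$, so that the second term of $B_r$ is $(\delta/e)^{9/8}\le\delta$. For part 3, take $r=\sqrt{8\log(1/\delta)}$, so that this term equals $\delta$.

The claim about marginals follows from $q^\star|_{M_i}=q_i|_{M_i}$ and $H^2(p_i,q_i)\le\varepsilon$. ∎

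### B.3 Proof of Theorem 2

Let $\mathcal X=\{-1,1\}$. Any expert not mentioned has an empty mask and equals the background.

**Step 1: a two-point bound.** Let $q_0$ and all the $p_i$ be uniform. Take $M_1=\{1\}$ and $M_0=[\ell]\setminus\{1\}$. Under $q_1$, give the first token mean $\sqrt\varepsilon$ or $-\sqrt\varepsilon$.

In either case $\mathrm{KL}(q_1\|p_1)\le\chi^2(q_1\|p_1)=\varepsilon$. The decoder sees the same models in both cases, and the two targets are at total variation distance $\sqrt\varepsilon$. For one of them, $\mathrm{TV}\ge\sqrt\varepsilon/2$ and hence $H^2\ge\varepsilon/8$.

Since $\mathrm{TV}\ge H^2$, it remains to prove $\sup H^2\ge c\Delta$. Put $L=\log(2/\varepsilon)>1$. If $\ell<2500LR^2$, then $\Delta\le50\varepsilon$ and we are done. Assume from now on that $\ell\ge2500LR^2$.

**Step 2: the instances.** Set

$$n=\ell-2,\quad K=\sqrt{2nL},\quad\lambda=\frac{8K}n,\quad\pi=\frac{5R}K,\quad\mu=\pi n,\quad\kappa=\min\Big\{1,\frac{\varepsilon n}{2560RK}\Big\}.$$

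From $n\ge\ell/2\ge1250LR^2$ we get

$$K\ge50R,\qquad\lambda\le\tfrac12,\qquad5R\le\mu\le n/8,\qquad\kappa\ge c\Delta.$$

Write a sequence as $(w,x,v)$, with a first token $w$, a body $x\in\mathcal X^n$ and a last token $v$. Let $\sigma(x)=\sum_jx_j$. Draw $F\subseteq[n]$ by including each index independently with probability $\pi$. Then draw a uniformly random function $f:\mathcal X^F\to\mathcal X$.

The mask $M_2$ consists of the body positions in $F$ and the last position. The mask $M_1$ is its complement. The factorized family is as follows.

- Under $q_0$, all tokens are independent, $w=1$ with probability $\kappa$, and the other tokens are uniform.
- The law $q_1$ differs from $q_0$ only in that, given $w=1$, the tokens $x_j$ with $j\notin F$ have mean $\lambda$.
- The law $q_2$ differs from $q_0$ only in that $v=f(x_F)$.

The models given to the decoder are as follows.

- The background is $p_0=q_0$.
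- The model $p_1$ is like $q_1$, except that given $w=1$ all $n$ body tokens have mean $\lambda$.
- The model $p_2$ is like $q_2$, except that $v$ is uniform when $\sigma(x)>K$.

Call the instance *valid* if $|F|\le4\mu$. For a valid instance,

$$\mathrm{KL}(q_1\|p_1)=-\tfrac12\kappa|F|\log(1-\lambda^2)\le4\kappa\mu\lambda^2=\frac{1280\,\kappa RK}n\le\frac\varepsilon2.$$

Hoeffding's inequality gives $\mathrm{KL}(q_2\|p_2)\le e^{-K^2/(2n)}\log2\le\varepsilon/2$. Thus valid instances belong to the class in the theorem. By Chernoff's bound,

$$\Pr(|F|\ge3\mu)\le e^{-\mu}\le e^{-5R}.\tag{9}$$

Let $A=\{w=1,\ \sigma(x)\ge3K\}$ and $A^-=A\cap\{v\ne f(x_F)\}$. In a valid instance, the mean of $\sigma(x)$ under $q^\star$ given $w=1$ is at least $\lambda n/2=4K$. Hoeffding's inequality gives

$$q^\star(A)\ge\kappa/2,\qquad\text{while}\qquad q^\star(A^-)=0.\tag{10}$$

**Step 3: what the queries reveal.** Fix the decoder's random seed. The only answers that depend on $(F,f)$ come from querying $p_2$ for the last token on a body $z$ with $\sigma(z)\le K$. There are at most $R$ such queries.

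Consider a transcript of positive probability, with such bodies $z^j$ and revealed values $v^j$. It determines the output $(w,x,v)$, and it occurs exactly on the event

$$T=\{f(z^j_F)=v^j\text{ for all }j\}.$$

Let $\mathcal C$ be the increasing family of sets $F$ such that $z^j_F\ne z^{j'}_F$ whenever $v^j\ne v^{j'}$. Then $\Pr(T\mid F)$ is zero outside $\mathcal C$, and lies in $[2^{-R},1]$ on $\mathcal C$. So every event $\mathcal E$ determined by $F$ satisfies

$$\Pr(\mathcal E\mid T)\le2^R\Pr(\mathcal E\mid\mathcal C).\tag{11}$$

Suppose the output lies in $A$. Then $x$ differs from each $z^j$ in at least $K$ positions. The family $\mathcal U=\{F:x_F=z^j_F\text{ for some }j\}$ is decreasing, so Harris's inequality gives

$$\Pr(\mathcal U\mid\mathcal C)\le\Pr(\mathcal U)\le R(1-\pi)^K\le Re^{-5R}.$$

Next, every $F\in\mathcal C$ contains a member of $\mathcal C$ of size at most $R$. To find one, scan $F$ and keep an index only if it refines the partition of the queries according to their restrictions. At most $R-1$ refinements are possible.

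If also $|F|>4\mu$, at least $3\mu$ indices remain after this subset is removed. The van den Berg–Kesten inequality and (9) give

$$\Pr(|F|>4\mu\mid\mathcal C)\le e^{-5R}.$$

By (11), conditionally on $T$, the instance is valid and $F\notin\mathcal U$ with probability at least $1-2^R(R+1)e^{-5R}\ge1/2$. Given $T$ and any such $F$, the bit $f(x_F)$ is uniform. Hence, with conditional probability at least $1/4$, the instance is valid and the output lies in $A^-$. Averaging over transcripts and seeds yields

$$\mathbb E\big[\mathbf 1_{\rm valid}\,\hat p(A^-)\big]\ge\tfrac14\mathbb E\,\hat p(A).\tag{12}$$

**Step 4: the error.** For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\ge b/2-a$. In a valid instance, grouping outcomes and using (10) gives

$$
\begin{aligned}
2H^2(\hat p,q^\star)&\ge\hat p(A^-)+\tfrac14\Big(\sqrt{\hat p(A\setminus A^-)}-\sqrt{q^\star(A)}\Big)^2\\
&\ge\hat p(A^-)+\frac\kappa{16}-\frac{\hat p(A)}4.
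\end{aligned}
$$

Multiply by $\mathbf 1_{\rm valid}$, take expectations and apply (12). This gives

$$\mathbb E\big[\mathbf 1_{\rm valid}\,H^2(\hat p,q^\star)\big]\ge\Pr(\text{valid})\,\kappa/32.$$

By (9), valid instances have positive probability. One of them therefore has $H^2(\hat p,q^\star)\ge\kappa/32\ge c\Delta$. ∎

### B.4 Proof of Theorem 3

If $k=1$, the targets are $q_1$ and $q_1'$, and the inequality is immediate. Let $k\ge2$, and put $d_i=H(q_i,q_i')$ and $D=(\sum_id_i^2)^{1/2}$.

For $i\ge1$, let $A_i=M_i\cap M_i'$ and $B_i=M_i\setminus M_i'$. Let $A_0=[\ell]\setminus\bigcup_{i\ge1}A_i$, and define

$$\bar q=\bigotimes_{i=0}^kq_i|_{A_i},\qquad\bar q'=\bigotimes_{i=0}^kq_i'|_{A_i}.$$

Subadditivity gives $H(\bar q,\bar q')\le D$. By symmetry, it suffices to prove $H(q^\star,\bar q)\le5D$.

Fix $i\ge1$, and let $j=i+1$ and $j'=i+2$ modulo $k+1$. The three indices are distinct. Put $E=B_i\cap M_j'$. Since $B_i\subseteq M_i$, the laws $q_0,q_j,q_{j'}$ agree on $B_i$. In the other family,

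$$q_j'|_{B_i}=q_j'|_E\otimes q_0'|_{B_i\setminus E},\qquad q_0'|_{B_i}=q_{j'}'|_E\otimes q_0'|_{B_i\setminus E}.$$

Consequently,

$$H(q_0|_{B_i},q_0'|_{B_i})\le d_j+H(q_j'|_E,q_{j'}'|_E)\le2d_j+d_{j'}.$$

We also have $q_i'|_{M_i}=q_i'|_{A_i}\otimes q_0'|_{B_i}$. The triangle inequality then gives

$$H\big(q_i|_{M_i},\ q_i|_{A_i}\otimes q_0|_{B_i}\big)\le2d_i+2d_j+d_{j'}.\tag{13}$$

Because $q_0$ is a product over its masks,

$$\bar q=q_0|_{M_0}\otimes\bigotimes_{i\ge1}\big(q_i|_{A_i}\otimes q_0|_{B_i}\big).$$

Subadditivity, (13) and Minkowski's inequality yield $H(q^\star,\bar q)\le5D$. This proves the first assertion.

For the second, the decoder queries every prefix. It then chooses a factorized family $(q_i')$ minimizing $\sum_iH^2(p_i,q_i')$, which exists by compactness, and samples from $q'^\star$. Any family as in Definition 2 satisfies $D\le2\sqrt\varepsilon$. Hence $H(q^\star,q'^\star)\le22\sqrt\varepsilon$. ∎

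### B.5 Proof of Theorem 4

At a prefix $z$, let $a_i=p_i(\cdot\mid z)$ and let $J$ be the selected expert. If $J=m(z)$, the conditionals of $\hat p$ and $p^m$ agree. Otherwise, the choice of $J$ gives

$$H(a_J,a_{m(z)})\le H(a_J,a_0)+H(a_0,a_{m(z)})\le2H(a_J,a_0)\le2\max_{i\ne m(z)}H(a_i,a_0).$$

Square this bound and apply the upper bound in Lemma 1 with $P=p^m$ and $Q=\hat p$. The result is $H^2(\hat p,p^m)\le40\,\eta(m)$. ∎
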